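# The Dimension Cost of Quantum Pufferfish Privacy under Local Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum pufferfish privacy (QPP) lets the designer restrict the adversary's measurements. We ask how much utility this restriction can buy. A mechanism encodes a $k$-dimensional system into two shares, and the adversary is limited to local operations and classical communication (LOCC). We prove that, for small $\varepsilon$ and $\delta$, a smaller share of dimension $\Theta(k/(\varepsilon^2+\delta))$ is necessary and sufficient for $(\varepsilon,\delta)$-QPP at any fixed utility in $[1/2,1)$. For $\delta=0$, we determine the whole privacy-utility tradeoff up to universal constants. We also show that a finite $\varepsilon$ is compatible with perfect utility on $\mathbb C^{d_A}\otimes\mathbb C^{d_B}$ exactly when $d_Ad_B\ge k(d_A+d_B+k-2)$. Finally, we give an explicit, perfectly reversible mechanism that satisfies $\varepsilon$-QPP against all positive-partial-transpose (PPT) measurements, with a smaller share of optimal order in $\varepsilon$.

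**Index Terms.** Local measurements, privacy-utility tradeoff, pufferfish privacy, quantum data hiding.

## I. Introduction

Quantum local differential privacy requires that no measurement distinguish the outputs of a channel well [2]. This is costly. The depolarizing channel has optimal utility [3], and sufficiently private channels break entanglement [4]. Nuradha, Goldfeld, and Wilde introduced QPP [1], in which the set of measurements is a parameter, and measured utility by how well a mechanism can be inverted. Privacy parameters under restricted measurements were studied further in [5].

The case $\varepsilon=0$ with LOCC measurements is quantum data hiding [6]–[8]. For one hidden bit, the best bias is of order $1/d$, where $d$ is the smaller local dimension [9], [10], and the sharp constant is now known [11]. For a $k$-dimensional secret, Hayden, Leung, Shor, and Winter achieved bias $\delta$ and constant recovery error with $d/\ln d=O(k/\delta^2)$ [12]. Their proof also bounds likelihood ratios, and so gives $\varepsilon$-QPP with $d/\ln d=O(k/\varepsilon^2)$. Asymptotic hiding rates were bounded in [13]. To our knowledge, the optimal joint dependence on $k$ and the privacy parameter has not been determined, either for $\varepsilon=0$ or for $\delta=0$.

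### A. Motivation

**Privacy without loss of utility.** The decoder in the utility metric of [1] acts globally, while the adversary need not. A mechanism could therefore be both private and perfectly reversible. The question is how large its output must be.

**Privacy in both directions.** An example in [1, Sec. V-A] shows that the antisymmetric and symmetric Werner states obey $\operatorname{Tr}[M\alpha_d]\le\frac{d+1}{d-1}\operatorname{Tr}[M\sigma_d]$ for every PPT effect $M$. This suggests that $\varepsilon\approx2/d$ is attainable at no cost in utility. However, QPP requires both orders of each pair, and $M=|00\rangle\langle00|$ makes the reverse ratio infinite. The two-sided guarantee for these states in [5] has $\delta=2/(d+1)$. It is thus unclear whether orthogonal states can have small $\varepsilon$ and $\delta=0$ against PPT measurements. Random states are of no help, because they do not hide from such measurements [14].

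### B. Contributions

We show that the smaller share must have dimension
$$d\asymp\frac{k}{\varepsilon^2+\delta},$$
and that this suffices (Theorem 2). The lower bound holds however large the other share is. At $\varepsilon=0$, the upper bound replaces $1/\delta^2$ in [12] by the optimal $1/\delta$ and holds against PPT measurements, at the price of a large second share. At $\delta=0$, the lower bound rules out the $1/d$ scaling suggested by the Werner example: the true order of $\varepsilon$ is $\sqrt{k/d}$.

For $\delta=0$, we then find the optimal gain over trivial utility for all $k$, $d$, and $\varepsilon$, up to universal constants (Theorem 3). We also find exactly which output dimensions admit perfect utility at finite $\varepsilon$ (Theorem 4).

Lastly, we answer the PPT question affirmatively with an explicit mechanism (Theorem 1). Its dependence on $\varepsilon$ is optimal. Its dependence on $k$ does not match our lower bound.

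### C. Organization

Section II fixes the setting. Section III proves upper bounds on utility, and Section IV constructs the mechanisms. Section V derives the optimal tradeoffs, and Section VI lists the remaining gaps.

## II. Preliminaries and Background

### A. Notation

A mechanism is a channel $\mathcal A$ from $\mathbb C^k$, $k\ge2$, to a finite-dimensional system $AB$. Throughout,
$$d:=\dim A,\qquad r:=d/k.$$
The partial transpose on $A$ is denoted by $\Gamma$, and $|X|:=\sqrt{X^\dagger X}$. Identity tensor factors are often omitted, and $\psi$ also stands for $|\psi\rangle\langle\psi|$. We consider the sets of effects
$$\mathcal M_\to\subseteq\mathcal M_{\rm LOCC}\subseteq\mathcal M_{\rm SEP}\subseteq\mathcal M_{\rm PPT}:=\{M:0\le M\le I,\ 0\le M^\Gamma\le I\}.$$
The first three arise from one-way LOCC measurements ($A$ to $B$), LOCC measurements, and separable measurements. We call these three the *local classes*.

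### B. Privacy and Utility

We use the instance of [1, Def. 4] in which every pair of inputs is protected. It implies QPP for every other choice of secrets and priors.

**Definition 1 (Privacy and utility [1]).** A mechanism satisfies $(\varepsilon,\delta)$-QPP against $\mathcal M$ if
$$\operatorname{Tr}[M\mathcal A(\rho)]\le e^\varepsilon\operatorname{Tr}[M\mathcal A(\sigma)]+\delta\tag{1}$$
for all states $\rho,\sigma$ and all $M\in\mathcal M$. When $\delta=0$, we write $\varepsilon$-QPP. The utility of $\mathcal A$ is
$$\mathsf U(\mathcal A):=1-\min_{\mathcal B}\tfrac12\|\mathcal I-\mathcal B\circ\mathcal A\|_\diamond,$$
where $\mathcal B$ ranges over all channels from $AB$ to $\mathbb C^k$.

For $\delta=0$, inequality (1) is preserved by positive combinations of effects. The three local classes then impose the same condition, namely (1) for all product projectors $M=|ab\rangle\langle ab|$.

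### C. Standard Facts

Let $\mathcal N$ be a channel on $\mathbb C^k$ with entanglement fidelity $F$. Then
$$\tfrac12\|\mathcal I-\mathcal N\|_\diamond\ge1-F,\qquad \int\langle\psi|\mathcal N(\psi)|\psi\rangle\,d\psi=\frac{kF+1}{k+1}.\tag{2}$$
The first relation is an equality when $\mathcal N$ is unitarily covariant, and the second is from [15]. In particular, every mechanism has $\mathsf U\ge k^{-2}$.

We also use the gentle operator lemma [16]: for a state $\rho$ and a projector $P$,
$$\|\rho-P\rho P\|_1\le2\sqrt{\operatorname{Tr}[(I-P)\rho]}.\tag{3}$$

## III. Upper Bounds on Utility

Set
$$\theta:=\tanh(\varepsilon/2),\qquad\kappa:=\theta^2+(1-\theta^2)\delta,$$
so that $\delta\le\kappa\le\varepsilon^2/4+\delta$. Our adversary uses the classical shadow estimator [17] on $A$ alone, as in the hybrid shadows of [18]. A related random-basis reconstruction appears in [11].

**Lemma 1 (Global observables under local privacy).** Let $\rho,\sigma$ be two outputs of a mechanism that satisfies $(\varepsilon,\delta)$-QPP against $\mathcal M_\to$. For every Hermitian $Y$ on $AB$,
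$$\big(\operatorname{Tr}[Y(\rho-\sigma)]\big)^2\le2\kappa\operatorname{Tr}\!\big[(\rho+\sigma)\big(Y^2+2I_A\otimes\operatorname{Tr}_A[Y^2]\big)\big].\tag{4}$$

*Proof.* Let $a\in\mathbb C^d$ be a random unit vector for which $\mathbb E\,|a\rangle\langle a|^{\otimes3}$ has its Haar value. By Carathéodory's theorem, we may take it finitely supported. Write $Y=\sum_{j,l}|j\rangle\langle l|\otimes Y_{jl}$, and put
$$Y_a:=\langle a|Y|a\rangle,\qquad N:=\operatorname{Tr}_AY,\qquad Q:=\operatorname{Tr}_A[Y^2].$$
Expanding the second and third Haar moments as sums over permutations gives
$$d(d+1)\,\mathbb E\big[|a\rangle\langle a|\otimes Y_a\big]=Y+N,\tag{5}$$
$$d(d+1)(d+2)\,\mathbb E\big[|a\rangle\langle a|\otimes Y_a^2\big]=(Y+N)^2+Q+\widetilde Y,\tag{6}$$
where $\widetilde Y:=\sum_{j,l,m}|j\rangle\langle l|\otimes Y_{ml}Y_{jm}$. We have $\widetilde Y\le Q$. Indeed, for $v=\sum_j|j\rangle\otimes v_j$, Cauchy–Schwarz gives
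$$\langle v|\widetilde Y|v\rangle=\sum_{j,l,m}\langle Y_{lm}v_j,Y_{jm}v_l\rangle\le\sum_{j,l,m}\|Y_{lm}v_j\|^2=\langle v|Q|v\rangle.$$

Measure $A$ with the POVM $\{d\Pr(a)|a\rangle\langle a|\}_a$, and then measure the observable $O_a:=(d+1)Y_a-N$ on $B$. By (5) and (6),
$$d\,\mathbb E\big[|a\rangle\langle a|\otimes O_a\big]=Y,$$
$$d\,\mathbb E\big[|a\rangle\langle a|\otimes O_a^2\big]=Y^2-\frac{(Y+N)^2}{d+2}+\frac{d+1}{d+2}(Q+\widetilde Y)\le Y^2+2Q.$$
Let $p,q$ be the outcome distributions under $\rho,\sigma$. Applying Cauchy–Schwarz to the observed eigenvalue yields
$$\big(\operatorname{Tr}[Y(\rho-\sigma)]\big)^2\le\operatorname{Tr}[(\rho+\sigma)(Y^2+2Q)]\sum_y\frac{(p_y-q_y)^2}{p_y+q_y}.$$

It remains to bound the sum. For $x\in[0,1]$, we have $x^2\le\theta^2+(1+\theta)(x-\theta)_+$. Taking $x=|p_y-q_y|/(p_y+q_y)$ and using $e^\varepsilon=(1+\theta)/(1-\theta)$ gives
$$\frac{(p_y-q_y)^2}{p_y+q_y}\le\theta^2(p_y+q_y)+(1-\theta^2)\big[(p_y-e^\varepsilon q_y)_++(q_y-e^\varepsilon p_y)_+\big].$$
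By (1), each of the two positive parts sums to at most $\delta$. The total is therefore at most $2\kappa$. ∎

**Remark 1 (Comparison with the data-hiding ratio).** Choosing $Y=\operatorname{sgn}(\rho-\sigma)$ gives $\frac12\|\rho-\sigma\|_1\le\sqrt{(2d+1)\kappa}$. At $\delta=0$, this is $\sqrt{2d+1}\,\tanh(\varepsilon/2)$. The optimal data-hiding ratio [11], combined with [5, Prop. 8], gives only $d\tanh(\varepsilon/2)$.

To gain a factor of $k$, we apply Lemma 1 to a measurement with $k$ outcomes.

**Proposition 1 (Converse bounds).** Let $\mathcal A$ satisfy $(\varepsilon,\delta)$-QPP against $\mathcal M_\to$.

1. If $\delta=0$, then $\mathsf U(\mathcal A)-k^{-2}\le5(e^\varepsilon-1)r$.
2. If $\varepsilon\le1$, then $\mathsf U(\mathcal A)-k^{-2}\le16\sqrt{\kappa(1+r)}$.

*Proof.* Let $\mathcal B$ be an optimal decoder. Choose an orthonormal basis $\{\psi_i\}$ on which the mean fidelity of $\mathcal B\circ\mathcal A$ is at least its Haar average. Define
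$$\rho_i:=\mathcal A(\psi_i),\quad\omega:=\mathcal A(I/k),\quad M_i:=\mathcal B^\dagger(\psi_i),\quad N_i:=\operatorname{Tr}_AM_i.$$
Write $\mathbb E_i$ for the uniform average over $i$. Since $\sum_iM_i=I$, we have $\mathbb E_i\operatorname{Tr}[M_i\omega]=1/k$ and $\mathbb E_i\operatorname{Tr}[N_i\omega]=r$. By (2),
$$\Delta:=\mathbb E_i\operatorname{Tr}[M_i(\rho_i-\omega)]\ge\frac k{k+1}\big(\mathsf U(\mathcal A)-k^{-2}\big)\ge\frac23\big(\mathsf U(\mathcal A)-k^{-2}\big).\tag{7}$$

*Part 1.* The operator $M_i+N_i$ is separable by (5), and so is $I_A\otimes N_i$. Hence
$$\begin{aligned}\operatorname{Tr}[M_i(\rho_i-\omega)]&=\operatorname{Tr}[(M_i+N_i)(\rho_i-\omega)]+\operatorname{Tr}[N_i(\omega-\rho_i)]\\&\le(e^\varepsilon-1)\operatorname{Tr}[(M_i+N_i)\omega]+(1-e^{-\varepsilon})\operatorname{Tr}[N_i\omega].\end{aligned}$$
Averaging gives $\Delta\le3(e^\varepsilon-1)r$, and (7) finishes this part.

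*Part 2.* Let $P_i$ be the spectral projector of $N_i$ for $[0,r/\delta]$, with $P_i=I$ if $\delta=0$. Set $Y_i:=P_iM_iP_i$ and $N_i':=P_iN_iP_i$. Then
$$Y_i^2\le Y_i\le I,\qquad\operatorname{Tr}_A[Y_i^2]\le N_i'\le N_i.$$
Applying (1) to the effect $\delta N_i'/r$, or to a small multiple of $N_i'$ if $\delta=0$, gives $\mathbb E_i\operatorname{Tr}[N_i'\rho_i]\le(e+1)r$. Lemma 1 and Jensen's inequality now give
$$\mathbb E_i\operatorname{Tr}[Y_i(\rho_i-\omega)]\le2\sqrt{\kappa\,(1+(e+2)r)}.$$
Since $I-P_i\le\delta N_i/r$, we have $\mathbb E_i\operatorname{Tr}[(I-P_i)\omega]\le\delta$. By (1), $\mathbb E_i\operatorname{Tr}[(I-P_i)\rho_i]\le(e+1)\delta$. Using (3) to replace $Y_i$ by $M_i$, we obtain
$$\Delta\le2\sqrt{\kappa(1+(e+2)r)}+2\big(1+\sqrt{e+1}\big)\sqrt\delta\le10.3\sqrt{\kappa(1+r)}.$$
The claim follows from (7). ∎

## IV. Mechanisms

### A. Random-Unitary Mechanism

The first mechanism is a routine variant of [12, Sec. IV]. A single Haar unitary makes recovery exact, and nets of constant mesh remove a logarithm.

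**Proposition 2 (Random-unitary mechanism).** Let $\eta:=155/\min\{r,\sqrt r\}$ and $n:=k\lceil d/k\rceil$. There is a mechanism with $\dim B=n$ and $\mathsf U=1$ such that
$$\big|dn\,\langle ab|\mathcal A(\rho)|ab\rangle-1\big|\le\eta$$
for all states $\rho$ and unit vectors $a,b$. It satisfies $\varepsilon$-QPP against the local classes whenever $\eta\le\tanh(\varepsilon/2)$.

*Proof.* Put $m:=dn/k$ and $\mathcal A(\rho):=V(\rho\otimes I_m/m)V^\dagger$, with $V$ a Haar unitary. Then $\mathsf U=1$, and it suffices to treat pure inputs.

For fixed $\psi,a,b$, the variable $X:=m\,dn\,\langle ab|\mathcal A(\psi)|ab\rangle$ is distributed as $dn\|P\varphi\|^2$. Here $P$ is a projector of rank $m$, and $\varphi=g/\|g\|$ for a standard complex Gaussian $g\in\mathbb C^{dn}$. Since $dn\|P\varphi\|^2=\mathbb E[\|Pg\|^2\mid\varphi]$, Jensen's inequality gives, for $|s|<1$,
$$\ln\mathbb Ee^{s(X-m)}\le-m\big(s+\ln(1-s)\big)\le\frac{ms^2}{2(1-|s|)}.$$
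The Chernoff bound then gives $\Pr[|X-m|>\sqrt{2mx}+x]\le2e^{-x}$.

Take $1/4$-nets of the three unit spheres. They contain at most $9^{2(k+d+n)}\le9^{6n}$ triples. With $x=14n$, a union bound provides a $V$ for which $|X/m-1|\le\sqrt{28/r}+14/r$ on every triple. In each variable, $X/m-1$ is a Hermitian form restricted to the unit sphere, so its largest modulus is at most twice its largest modulus on the net. Applying this three times gives the bound $8(\sqrt{28/r}+14/r)\le\eta$. ∎

### B. Symmetric-Subspace Mechanism

The second mechanism extends the symmetric Werner state to a channel. It was suggested by port-based teleportation [19].

Let $D:=kd$ and $s_n:=\binom{D+n-1}n$. Let $B$ be the symmetric subspace of $n\ge0$ systems $R_iA_i\cong\mathbb C^k\otimes\mathbb C^d$, which has dimension $s_n$. With $F_{AA_i}$ the swap operator, define on $AB$
$$\mathcal S_n(\rho):=\frac k{(D+n)s_n}\Big(I+\sum_{i=1}^n\rho^{T}_{R_i}\otimes F_{AA_i}\Big).\tag{8}$$
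Its Choi state, with reference $R$, is
$$J=\frac{I+\sum_iF_{RR_i}F_{AA_i}}{(D+n)s_n}.$$
Since $(D+n)s_n=(n+1)s_{n+1}$, this is the maximally mixed state on the symmetric subspace of the $n+1$ systems $RA,R_1A_1,\dots,R_nA_n$. Thus $J\ge0$ and $J_R=I/k$, so $\mathcal S_n$ is a channel.

**Proposition 3 (Symmetric-subspace mechanism).** For every $\delta\in(0,1)$, some $\mathcal S_n$ satisfies $(0,\delta)$-QPP against $\mathcal M_{\rm PPT}$ and has
$$\mathsf U(\mathcal S_n)\ge\frac{\delta d}{\delta d+k}.$$

*Proof.* Put $\delta_n:=n/(D+n)$ and choose $n$ with $\delta_n\le\delta<\delta_{n+1}$.

*Privacy.* The first term of (8) has trace $1-\delta_n$. The second has a positive partial transpose, because $F_{AA_i}^\Gamma\ge0$. Hence
$$\mathcal S_n(\rho)^\Gamma=(1-\delta_n)\frac I{ds_n}+\delta_n\xi_\rho$$
for some state $\xi_\rho$. If $0\le M^\Gamma\le I$, then $\operatorname{Tr}[M\mathcal S_n(\rho)]$ varies with $\rho$ by at most $\delta_n$.

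*Utility.* The marginal of $J$ on two of the $n+1$ systems is maximally mixed on their symmetric subspace. Therefore $\operatorname{Tr}[JF_{AA_i}]=(k+d)/(D+1)$. Using $J_{AB}=\mathcal S_n(I/k)$ and $\operatorname{Tr}[J_{AB}^2]=\operatorname{Tr}[J\,J_{AB}]$, we find
$$ks_{n+1}\operatorname{Tr}[J_{AB}^2]=\frac k{n+1}\Big(k+n\frac{k+d}{D+1}\Big)=1+\frac{k^2-1}{(D+1)\delta_{n+1}}\le1+\frac k{\delta d}.$$
Purify $J$ with a system $E$ of dimension $s_{n+1}$, and let $\tau$ be the marginal on $RE$. Then $\operatorname{Tr}[\tau^2]=\operatorname{Tr}[J_{AB}^2]$. By Hölder's inequality, the fidelity of $\tau$ with the maximally mixed state is
$$\frac{(\operatorname{Tr}\sqrt\tau)^2}{ks_{n+1}}\ge\frac1{ks_{n+1}\operatorname{Tr}[\tau^2]}\ge\frac{\delta d}{\delta d+k}.$$
The maximally mixed state of $RE$ is purified by two maximally entangled pairs. Uhlmann's theorem thus provides a decoder $\mathcal B$ with at least this entanglement fidelity.

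Finally, an input unitary $u$ acts on the output (8) as $v_u:=\bar u^{\otimes n}$. The decoder $X\mapsto\int u^\dagger\mathcal B(v_uXv_u^\dagger)u\,du$ has the same entanglement fidelity and makes the composite channel unitarily covariant. The equality case of (2) completes the proof. ∎

### C. Braiding Mechanism

The third mechanism is explicit and exactly reversible. Let $d\ge2$ and $\zeta\in\{1,e^{2\pi i/d}\}$. Arrange $k^2$ registers of dimension $d$ in a row, in $k$ blocks of $k$. An *exchange* of neighboring registers is the unitary
$$|x,y\rangle\mapsto\zeta^{xy}|y,x\rangle.$$
We use three products of exchanges:

- $T_i$ interchanges blocks $i$ and $i+1$ by $k^2$ exchanges, keeping the order inside each block.
- $\mu_h:=T_1\cdots T_{h-1}$ brings block $h$ to the front.
- $\nu_p$ brings register $p$ of the first block to the front by $p-1$ exchanges.

With $\chi:=e^{2\pi i/k}$, set
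$$W:=\frac1{\sqrt k}\sum_{p,h=1}^k\chi^{hp}|p\rangle\langle h|\otimes\nu_p\mu_h,\qquad\mathcal W_\zeta(\rho):=W\big(\rho\otimes I/d^{k^2}\big)W^\dagger.$$
The operator $W$ is unitary, being a controlled $\mu_h$, followed by a Fourier transform and a controlled $\nu_p$. The share $A$ is the first $d$-dimensional register, and $B$ is everything else.

For $\delta=0$ we need one more gate. Let $g_1,\dots,g_d$ be pairwise anticommuting Hermitian unitaries on $\lceil d/2\rceil$ additional qubits, which belong to $B$. Let $\pi$ be the maximally mixed state of these qubits, and let $\{f_j\}$ be the Fourier basis of $A$. Define
$$G:=\sum_j|f_j\rangle\langle f_j|\otimes g_j,\qquad\widehat{\mathcal W}(\rho):=G\big(\mathcal W_{e^{2\pi i/d}}(\rho)\otimes\pi\big)G.$$

**Theorem 1 (Perfect utility against PPT measurements).** Let $\ell:=k(1+\lceil\log_2k\rceil)$. Both $\mathcal W_1$ and $\widehat{\mathcal W}$ have utility one. Against $\mathcal M_{\rm PPT}$:

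1. $\mathcal W_1$ satisfies $(0,\delta)$-QPP whenever $\delta\ge\ell/d$.
2. $\widehat{\mathcal W}$ satisfies $\varepsilon$-QPP whenever $\tanh(\varepsilon/2)\ge4\ell/\sqrt d$.

*Proof.* Each mechanism adds an ancilla and applies a unitary, so its utility is one. By convexity, it suffices to consider an input $|\psi\rangle=\sum_h\psi_h|h\rangle$. Write $\mathcal W_\zeta(\psi)=(I+Y)/\operatorname{Tr}I$. Then $\operatorname{Tr}Y=0$ and
$$I+Y=\sum_{p,p',h,h'}\chi^{hp-h'p'}\psi_h\bar\psi_{h'}\,|p\rangle\langle p'|\otimes\nu_p\mu_h\mu_{h'}^\dagger\nu_{p'}^\dagger.\tag{9}$$

*Step 1: Crossings.* Call $\Sigma$ a *crossing* if it is $\nu_p\nu_{p'}^\dagger$ with $p\ne p'$, or $\nu_pT_1\nu_{p'}^\dagger$, or the adjoint of one of these. A crossing moves the label $u$ held by $A$ to a register $i\ne1$, and moves a label $w$ from a register $j\ne1$ to $A$. These two labels are exchanged exactly once. Hence
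$$\Sigma^\Gamma=\sum_{u,w,y}\zeta^{\pm uw}\phi(u,y)\phi'(w,y)\,|u\rangle\langle w|_A\otimes|u_{(i)},y\rangle\langle w_{(j)},y|.$$
Here $y$ lists the other labels, placed in a fixed order on each side. The phases $\phi,\phi'$ equal one when $\zeta=1$.

The matrix $[\zeta^{\pm uw}]$ is the all-ones matrix if $\zeta=1$, and is $\sqrt d$ times a unitary otherwise. Consequently,
$$|\Sigma^\Gamma|=\begin{cases}\sum_{w,w'}|ww\rangle\langle w'w'|_{1j},&\zeta=1,\\[2pt]\sqrt d\,\sum_w|ww\rangle\langle ww|_{1j},&\zeta=e^{2\pi i/d}.\end{cases}\tag{10}$$
The same formula holds for $|(\Sigma^\Gamma)^\dagger|$, with $i$ in place of $j$.

*Step 2: Factorization.* We claim that
$$Y=\sum_xK_x^\dagger\Sigma_xL_x,\qquad\sum_xK_x^\dagger K_x\le\ell I,\qquad\sum_xL_x^\dagger L_x\le\ell I,\tag{11}$$
where the $\Sigma_x$ are crossings and $K_x,L_x$ act trivially on $A$.

The terms of (9) with $h=h'$ and $p=p'$ sum to $I$. For each $p\ne p'$, those with $h=h'$ sum to $c_{pp'}|p\rangle\langle p'|\otimes\nu_p\nu_{p'}^\dagger$, with $|c_{pp'}|\le1$. Taking $K=\langle p|$ and $L=c_{pp'}\langle p'|$, these terms together contribute at most $kI$ to each sum in (11).

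Now let $h>h'$, and put $\alpha_h:=T_2\cdots T_{h-1}$, with $\alpha_2=I$. For $i\le h-2$ we have $\mu_hT_i=T_{i+1}\mu_h$, since both sides perform the same permutation and exchange the same pairs of labels. Thus $\mu_h\mu_{h'}=\alpha_{h'+1}\mu_h$. As $\mu_h=T_1\alpha_h$, this gives
$$\mu_h\mu_{h'}^\dagger=\alpha_{h'+1}^\dagger T_1\alpha_h.\tag{12}$$
The $\alpha$'s do not touch the first block. They therefore commute with every $\nu_p$ and act trivially on $A$.

Bisect $\{1,\dots,k\}$ repeatedly, in $\lceil\log_2k\rceil$ levels. Each pair $h>h'$ is separated at exactly one node, with $h$ in the upper half $H$ and $h'$ in the lower half $H'$. By (12), the terms of (9) with given $H,H',p,p'$ sum to $K^\dagger(\nu_pT_1\nu_{p'}^\dagger)L$, where
$$K=\langle p|\otimes\sum_{h'\in H'}\chi^{h'p'}\psi_{h'}\alpha_{h'+1},\qquad L=\langle p'|\otimes\sum_{h\in H}\chi^{hp}\psi_h\alpha_h.$$
Orthogonality of characters gives
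$$\sum_{p,p'}K^\dagger K=k\sum_{h'\in H'}|\psi_{h'}|^2\,I,\qquad\sum_{p,p'}L^\dagger L=k\sum_{h\in H}|\psi_h|^2\,I.$$
The terms with $h<h'$ are the adjoints, in which $K$ and $L$ trade places. The halves at one level are disjoint, so each level contributes at most $kI$ to each sum. This proves (11).

For any operator $Z$, the block matrix $\left(\begin{smallmatrix}|Z^\dagger|&Z\\Z^\dagger&|Z|\end{smallmatrix}\right)$ is positive semidefinite. Since $Y^\Gamma=\sum_xK_x^\dagger\Sigma_x^\Gamma L_x$ is Hermitian, it follows that
$$\pm Y^\Gamma\le S:=\frac12\sum_x\Big(K_x^\dagger|(\Sigma_x^\Gamma)^\dagger|K_x+L_x^\dagger|\Sigma_x^\Gamma|L_x\Big).\tag{13}$$

*Step 3: Part 1.* For $\zeta=1$, (10) and (11) give $\operatorname{Tr}_AS\le\ell I$. Hence $\|Y^\Gamma\|_1\le\operatorname{Tr}S\le(\ell/d)\operatorname{Tr}I$. Since $Y$ is traceless, every $M\in\mathcal M_{\rm PPT}$ satisfies $|\operatorname{Tr}[MY]|/\operatorname{Tr}I\le\ell/(2d)$. Comparing two inputs proves Part 1.

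*Step 4: Part 2.* For $\zeta=e^{2\pi i/d}$, put $s:=\ell/\sqrt d$. By (10) and (11), $S=S^\Gamma\ge0$, and $\langle f|S|f\rangle\le sI$ whenever all coordinates of $f$ have modulus $d^{-1/2}$.

Let $X:=S\pm Y$. By (13), $0\le X^\Gamma\le2S$, and so
$$\langle f_j|X|f_j\rangle=\langle\bar f_j|X^\Gamma|\bar f_j\rangle\le2sI.$$
With $\Pi_j:=|f_j\rangle\langle f_j|$, this says that $X_0:=\sum_j\Pi_jX\Pi_j\le2sI$.

Put $G':=\sum_j\Pi_j^T\otimes g_j$. The anticommutation relations give
$$(GXG)^\Gamma=\sum_{j,l}\Pi_l^TX^\Gamma\Pi_j^T\otimes g_jg_l=2X_0^\Gamma-G'X^\Gamma G'\le2X_0^\Gamma.$$
Therefore, whenever $M\ge0$ and $M^\Gamma\ge0$,
$$\pm\operatorname{Tr}[MGYG]\le\operatorname{Tr}[MGXG]\le2\operatorname{Tr}[MX_0]\le4s\operatorname{Tr}M.$$
The output $\widehat{\mathcal W}(\psi)$ is a fixed multiple of $I+GYG$. All likelihood ratios are thus at most $(1+4s)/(1-4s)\le e^\varepsilon$. ∎

**Remark 2 (Ingredients).** Permutations of registers were used for hiding in [7]. Weighting a swap by a Fourier matrix is borrowed from the locking of negativity [20]. The bisection in Step 2 is the usual treatment of triangular truncation, and the identity in Step 4 is the one behind the Hurwitz–Radon sums-of-squares formulas.

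## V. Optimal Privacy-Utility Tradeoffs

### A. Dimension of the Smaller Share

Let $d^\star$ be the least $\dim A$ among mechanisms that satisfy $(\varepsilon,\delta)$-QPP against $\mathcal M$ and have utility at least $\gamma$. The dimension of $B$ is unrestricted.

**Theorem 2 (Dimension cost).** There are universal constants $c,C>0$ such that the following holds for every local class, every $k\ge2$, and $0<\varepsilon^2+\delta\le c$. For $\gamma\in[1/2,1)$,
$$\frac{ck}{\varepsilon^2+\delta}\le d^\star\le\frac C{1-\gamma}\cdot\frac k{\varepsilon^2+\delta}.$$
For $\gamma=1$, the same lower bound holds, and
$$d^\star\le\frac{Ck}{\varepsilon^2+\delta/\ln k}.$$
Against $\mathcal M_{\rm PPT}$, the lower bound always holds, and both upper bounds hold when $\varepsilon=0$. When $\varepsilon>0$, one has $d^\star\le Ck^2(\ln k)^2/\varepsilon^2$, even for $\gamma=1$ and $\delta=0$.

*Proof.* Since $\gamma-k^{-2}\ge1/4$, Part 2 of Proposition 1 gives $1+r\ge2^{-12}/(\varepsilon^2+\delta)$. This is the lower bound with $c=2^{-13}$.

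Proposition 2 attains utility one with $d=O(k/\varepsilon^2)$. Proposition 3 attains utility $\gamma$ with $d=\lceil\gamma k/((1-\gamma)\delta)\rceil$. Taking the smaller of the two proves the first upper bound. For $\gamma=1$, use Part 1 of Theorem 1 instead of Proposition 3. The PPT upper bounds follow from Proposition 3 and Theorem 1. ∎

**Remark 3 (Classical secrets).** The bounds on $\Delta$ in Proposition 1 use only $k$ private states and a measurement that identifies them. The lower bound of order $k/(\varepsilon^2+\delta)$ thus also holds for $k$ classical messages decoded with probability at least $3/4$.

### B. The Full Tradeoff for $\delta=0$

Let $\mathsf U^\star$ be the supremum of the utility over mechanisms with $\dim A=d$ that satisfy $\varepsilon$-QPP against a local class.

**Theorem 3 (Optimal utility under $\varepsilon$-QPP).** For all $k\ge2$, $d\ge1$, and $\varepsilon\ge0$,
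$$10^{-3}\Lambda\le\mathsf U^\star-\frac1{k^2}\le12\Lambda,\qquad\Lambda:=\min\Big\{1,\ (e^\varepsilon-1)\frac dk,\ (e^\varepsilon-1)\sqrt{\frac dk}\Big\}.$$
The lower bound is attained with $\dim B<d+k$.

*Proof.* For $r\le1$, the upper bound follows from Part 1 of Proposition 1 and $\mathsf U\le1$. For $r\ge1$ and $\varepsilon\le1$, Part 2 bounds the gain by $16(\varepsilon/2)\sqrt{2r}\le12(e^\varepsilon-1)\sqrt r$. In the remaining case $\Lambda=1$.

For the lower bound, precede the mechanism of Proposition 2 by the depolarizing channel $\rho\mapsto\lambda\rho+(1-\lambda)I/k$, where
$$\lambda:=\min\Big\{\frac12,\ \frac{e^\varepsilon-1}{4\eta}\Big\}.$$
Every product projector then has likelihood ratio at most
$$\frac{1+\lambda\eta}{1-\lambda\min\{\eta,1\}}\le1+4\lambda\eta\le e^\varepsilon.$$
By (2), the utility is at least $k^{-2}+\lambda(1-k^{-2})\ge k^{-2}+10^{-3}\Lambda$. ∎

At $d=1$ the adversary is unrestricted, and this recovers the order of the tradeoff in [3]. Until it saturates, the gain grows linearly in $d$ up to $d=k$, and as $\sqrt d$ afterwards.

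### C. Exact Threshold for Perfect Utility

We now fix both dimensions. Dimension counts of the kind below are familiar from completely entangled subspaces [21]. The additional difficulty here is that a product vector may have probability zero under every input.

**Theorem 4 (Exact threshold).** Let $k\ge2$. There is a mechanism into $\mathbb C^{d_A}\otimes\mathbb C^{d_B}$ that has utility one and satisfies $\varepsilon$-QPP against the local classes for some finite $\varepsilon$ if and only if
$$d_Ad_B\ge k(d_A+d_B+k-2).\tag{14}$$

*Proof.* We use standard facts on images and intersections of complex varieties [22].

*Necessity.* By the Knill–Laflamme theorem [23], a channel with an exact inverse has the form $\mathcal A(\rho)=V(\rho\otimes\tau)V^\dagger$. Here $\tau>0$ is a state on some $\mathbb C^m$, and $V$ is an isometry. Regard $L(a,b):=V^\dagger(a\otimes b)$ as a $k\times m$ matrix. The map $L$ is bilinear, and its values span $\mathbb C^{k\times m}$. Moreover,
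$$\lambda_{\min}(\tau)\|\psi^\dagger L(a,b)\|^2\le\langle ab|\mathcal A(\psi)|ab\rangle\le\|\psi^\dagger L(a,b)\|^2.$$
Privacy thus gives $c_0>0$ such that $\|\psi^\dagger X\|\ge c_0\|X\|_\infty$ for every unit vector $\psi$ and every value $X$ of $L$. This inequality passes to the closure $Z$ of the image of $L$. Hence every nonzero element of $Z$ has rank $k$, and $m\ge k$.

The image of $L$ is constructible, so $Z$ is also its Zariski closure and is an irreducible affine cone. The matrices of rank less than $k$ form a cone of codimension $m-k+1$. The two cones meet only at zero, so
$$z:=\dim Z\le m-k+1.\tag{15}$$

At a generic point $(a,b)$, we have $L(a,b)\ne0$, and the differential $(x,y)\mapsto L(x,b)+L(a,y)$ has rank $z$. Choose a basis of its range of the form
$$L(a,b),\quad L(a_2,b),\dots,L(a_p,b),\quad L(a,b_2),\dots,L(a,b_q),$$
so that $z=p+q-1$. Restrict $L$ to $\operatorname{span}\{a,a_2,\dots,a_p\}\times\operatorname{span}\{b,b_2,\dots,b_q\}$. The differential still has rank $z$, so by irreducibility the restricted image is dense in $Z$. Its span is therefore all of $\mathbb C^{k\times m}$. With (15), this gives
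$$pq\ge km\ge k(p+q+k-2).$$
Hence $p,q>k$ and $(p-k)(q-k)\ge2k(k-1)$. Since $d_A\ge p$ and $d_B\ge q$, we get $(d_A-k)(d_B-k)\ge2k(k-1)$, which is (14).

*Sufficiency.* Put $m:=d_A+d_B+k-2$, so that $km\le d_Ad_B$. Call a linear map $L:\mathbb C^{d_A}\otimes\mathbb C^{d_B}\to\mathbb C^{k\times m}$ *bad* if $\psi^TL(a\otimes b)=0$ for some nonzero $\psi,a,b$. The bad maps form a Zariski closed set, because projection along a product of projective spaces is a closed map.

This set is proper. Identify $\psi,a,b$ with polynomials of degrees less than $k,d_A,d_B$, and let $\psi^TL(a\otimes b)$ list the $m$ coefficients of their product. This $L$ is not bad.

The unitary group is Zariski dense in the square matrices. The first $km$ rows of some unitary therefore define a map $L=V^\dagger$ that is not bad. The mechanism $\mathcal A(\rho)=V(\rho\otimes I/m)V^\dagger$ has utility one. The continuous function $\langle ab|\mathcal A(\psi)|ab\rangle$ is positive on the compact set of triples of unit vectors, so its ratios are bounded. ∎

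For example, a qubit can be privatized without loss in dimensions $4\times4$ and $3\times6$, but not in $3\times5$ or in any $2\times n$.

## VI. Concluding Remarks and Future Directions

Against local measurements, privacy can be obtained by enlarging the output instead of degrading the input. We determined the required dimension of the smaller share, the full tradeoff at $\delta=0$, and the exact threshold for perfect utility. As in [1, Def. 4], these guarantees concern an adversary who holds only the output.

Three questions remain open.

1. At utility exactly one and $\varepsilon=0$, our bounds differ by a factor of $\ln k$.
2. For $\varepsilon$-QPP against PPT measurements, the optimal dimension lies between orders $k/\varepsilon^2$ and $k^2(\ln k)^2/\varepsilon^2$.
3. The mechanisms of Sections IV-B and IV-C use a second share much larger than the first. We do not know whether shares of equal size can match them.
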